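# Multi-scale optimization with finitely many monotone selection criteria: exact convergence exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** Multi-scale optimization (MSO) algorithms maximize a black-box function by repeatedly splitting a cell that is best according to a selection criterion. This paper determines what $Q$ criteria can achieve when the smoothness of the objective is unknown. We use a fixed hierarchy of well-shaped cells. A criterion may depend on a cell's depth, its value and the best value found, and it must prefer a cell that is both shallower and better. For objectives between two power envelopes whose orders have a given ratio, we find the exact worst-case exponent of the regret in two settings: (a) budget-dependent criteria, with the Hölder exponent in a given interval, and (b) budget-independent criteria, with an unrestricted Hölder exponent. The lower bounds hold however the algorithm switches among its criteria. For envelopes of equal order, known smoothness gives exponential convergence. In contrast, $Q$ criteria only multiply the exponent of grid search by $2Q+1$ in (a) for the interval $[1,2]$, and by about $Q/\log Q$ in (b). We also prove a sharp integral test, for envelopes of equal order, for a single convergent criterion of depth and value. Finally, we find the exact exponent of the distance to the maximizer for deterministic algorithms that choose a criterion from the data $Q$ times, on objectives with roughly round level sets.

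**Keywords** Global optimization · Black-box functions · Multi-scale · Selection criteria · Unknown smoothness · Lower bounds

## 1 Introduction

Many design problems ask for the best point of a box when the objective can only be sampled. We consider the problem

$$\text{maximize } f(x)\quad\text{subject to } x\in\mathcal X=[0,1]^N, \tag{1}$$

where evaluations of $f$ are exact. Let $x^*$ be a maximizer, let $f^*=f(x^*)$, and let $x(n)$ be the best point evaluated in $n$ steps. Its quality is measured by the *regret*

$$r(n)=f^*-f(x(n)). \tag{2}$$

Al-Dujaili, Suresh and Sundararajan [1] gathered several space-partitioning methods for (1) into the *multi-scale optimization* (MSO) framework. There, each cell receives an exploitation score (its value) and an exploration score (its size). A measure-of-optimality function $b$ on this plane selects the cells to split. Their analysis is built around objectives satisfying

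$$\Lambda^{-1}\|x-x^*\|^{\beta}\le f^*-f(x)\le\Lambda\|x-x^*\|^{\alpha},\qquad \sigma=\alpha/\beta\in(0,1]. \tag{3}$$

We say that a regret of order $n^{-\Phi\alpha/N}$ has *speed-up* $\Phi$. A uniform grid has speed-up 1. Deterministic optimistic optimization (DOO) [13] uses a single function $b$ fitted to the smoothness of $f$. It has speed-up $1/(1-\sigma)$ if $\sigma<1$, and it converges exponentially if $\sigma=1$ [1, Theorem 3].

The methods in [1] that do not know the smoothness, such as DIRECT [9] and simultaneous optimistic optimization (SOO) [13], instead consult an ever-growing number of rankings of the cells. It is natural to ask whether they must. Could one well-designed function $b$, or a few used in turn, give the same rates?

To our knowledge, this question has not been answered. The general theories of partition algorithms due to Pintér [15] and Sergeyev [17] concern limit points rather than rates. Calvin and Žilinskas [5] accelerated one particular criterion by letting it vary with $n$. SequOOL [3] matches DOO, up to logarithmic factors in the budget, without knowing the smoothness. Lower bounds on evaluations, as in [2, 7, 19], apply regardless of how cells are selected, so they do not separate selection rules. A polynomial price for unknown smoothness is known for cumulative regret under noise [8], where its cause is statistical.

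In this paper, we answer the question for a fixed hierarchy of well-shaped cells and for *monotone* criteria, which prefer a cell that is both shallower and better. Each result is a lower bound with a matching algorithm.

1. Let $\sigma$ and the budget be known, and let $\alpha$ lie in a known interval whose endpoints have ratio $R>1$. The best worst-case speed-up with $Q$ criteria is
$$\Phi_Q=1+\frac{\sigma+\sigma^2+\dots+\sigma^Q}{1-\sigma^Q/R}, \tag{4}$$
up to logarithmic factors in the regret (Theorem 1). This is below the speed-up of DOO for every finite $Q$.
2. Let $\sigma$ be known, let $\alpha$ be unrestricted, and let the criteria be independent of the budget. The best worst-case speed-up is
$$\Psi_Q=\xi^{Q-1},\qquad\text{where }\xi>1\text{ solves }\xi^Q=\sigma\xi^{Q-1}+1 \tag{5}$$
(Theorem 2).
3. Let $\sigma=1$, and consider one criterion of depth and value that converges on all smooth functions. It can guarantee a regret of order $n^{-\alpha/N}/\log n$. The order $n^{-\alpha/N}/(\log n)^{1+\epsilon}$ fails for almost every height and position of the maximum (Theorem 3).
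4. Suppose that a deterministic algorithm runs in $Q$ phases and chooses one criterion per phase from the data. On functions with roughly round level sets, the best worst-case distance to $x^*$ is $n^{-2Q/N+o(1)}$ (Theorem 4).

Some ingredients are borrowed. Hiding a peak in an unsampled cell is classical [18]. Alternating among priority queues is used in heuristic search [16], and staggered geometric deadlines are used in contract scheduling [4]. Our criteria are built from those of DOO and SOO. Truncated geometric series also occur in batched bandits [6, 11, 14], where feedback is withheld. Here feedback is immediate, and the lower bounds in 1–3 hold even if the choice among criteria and the tie-breaking are made with full knowledge of $f$.

Section 2 fixes the notation, and Sect. 3 defines the algorithms. The theorems are proved in Sect. 4 and discussed in Sect. 5. Section 6 concludes.

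## 2 Some preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $B(x,s)$ is a closed ball, and $\log$ is the natural logarithm.

A *hierarchy of partitions* is an infinite tree in which every node has $K\ge2$ children. A node $v$ has a closed cell $\mathcal X_v$ and a base point $x_v$. The root has depth 0, cell $\mathcal X$ and base point $z$. The cells of the children of $v$ have disjoint interiors and union $\mathcal X_v$. Put $w=K^{-1/N}$. We fix a hierarchy with the following two properties.

**Assumption 1** (Bounded and spherical cells) There are constants $0<c_0\le1\le c_1$ such that every node $v$ of depth $h$ satisfies $B(x_v,c_0w^h)\subseteq\mathcal X_v$ and $\operatorname{diam}\mathcal X_v\le c_1w^h$.

**Assumption 2** (Base points) The base point of an ancestor of $v$ either equals $x_v$ or lies outside the interior of $\mathcal X_v$.

Both hold, for every $K\ge2$, if cells are cut into $K$ equal parts along the coordinates in cyclic order and are sampled at their centres. We fix an integer $k_0$ with $c_1w^{k_0}\le c_0/16$.

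A *run* starts by evaluating $f(z)$. Each step *expands* a leaf of the current tree, which adds its children and evaluates their base points. We let $n$ count expansions, so the tree has at most $Kn$ leaves after $n\ge1$ steps. The *value* of $v$ is $f(x_v)$, and its *gap* is $f^*-f(x_v)$. The *incumbent* $m$ is the best value found so far.

*Remark 1* Before $v$ is expanded, the only interior point of $\mathcal X_v$ that can have been evaluated is $x_v$. For base points of ancestors, this is Assumption 2. Every other base point in the current tree is interior to a cell whose interior misses that of $\mathcal X_v$.

**Definition 1** For $\alpha>0$, $\sigma\in(0,1]$ and $\Lambda\ge1$, the class $\mathcal F_{\alpha,\sigma}(\Lambda)$ consists of the continuous functions satisfying (3) with $\beta=\alpha/\sigma$.

Fix an infinite branch whose cells contain $x^*$, and call its nodes *optimal*. At any time, exactly one of them is a leaf. For $f\in\mathcal F_{\alpha,\sigma}(\Lambda)$, the optimal node of depth $h$ has gap at most

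$$\delta(h)=\Lambda(c_1w^h)^\alpha .$$

Hence the regret is at most $\delta(h)$ once the optimal leaf has depth at least $h$. We use this notation for real $h$ as well.

**Lemma 1** *A ball of radius $\varrho$ contains $O(1+K^k\varrho^N)$ base points of depth $k$. In particular, for $f\in\mathcal F_{\alpha,\sigma}(\Lambda)$, there are $O(1+K^k\epsilon^{N/\beta})$ nodes of depth $k$ with gap at most $\epsilon$.*

*Proof* The balls of radius $c_0w^k$ about these base points have disjoint interiors and lie in a ball of radius $\varrho+c_0w^k$. Comparing volumes gives the first claim. For the second, take $\varrho=(\Lambda\epsilon)^{1/\beta}$. □

Constants in $O(\cdot)$ may depend on the hierarchy, on $Q$, and on the fixed parameters of the class and of the algorithm. They never depend on $f$ or $n$.

## 3 MSO algorithms with finitely many criteria

### 3.1 A generic procedure

**Definition 2** A *criterion* is a real function $b(h,l;m)$ of a depth $h$, a value $l\le m$ and the incumbent $m$, such that

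$$h<h'\ \text{ and }\ l>l'\quad\Longrightarrow\quad b(h,l;m)>b(h',l';m). \tag{6}$$

It is *static* if it does not depend on $m$.

No continuity or functional form is assumed. Condition (6) only asks that a cell which is better in both exploration and exploitation be ranked higher.

**Definition 3** A run is *governed by* $b_1,\dots,b_Q$ if each expanded leaf maximizes at least one of these criteria over the current leaves. An algorithm is governed by them if all its runs are.

The choice of criterion at each step and the tie-breaking are unrestricted. The algorithms we construct in Theorems 1–3 use static criteria *cyclically*, in the order $b_1,\dots,b_Q,b_1,\dots$, and break ties arbitrarily.

### 3.2 Selection criteria in the literature

The weighted sums $l+\lambda g(h)$ of [1, Eq. (13)], with $\lambda\ge0$ and $g$ decreasing, are static criteria. DOO is one example. Ratios such as $w^h/(m-l+\epsilon)^p$ with $\epsilon,p>0$, in the style of Kushner [10], are criteria that use the incumbent. Selecting only the two ends of the Pareto front of size and value, as in [12], corresponds to $Q=2$.

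SOO expands a leaf only if it has the best value among leaves of equal or smaller depth. With depth limit $h_{\max}$, it is therefore governed by the $h_{\max}+1$ criteria

$$\arctan l-\pi\,\mathbb 1[h>q],\qquad 0\le q\le h_{\max}. \tag{7}$$

Here and below, the arctangent serves only to encode a lexicographic order. DIRECT uses the infinite family of all weights $\lambda$.

## 4 Convergence analysis

### 4.1 Theoretical framework

#### 4.1.1 Trap functions

For each integer $h\ge1$, choose a node $v_h$ of depth $h$ such that its parent's cell contains $z$ and $x_{v_h}\ne z$. This is possible because siblings have distinct base points. Given $\alpha$ and $\sigma$, put

$$u=w^{\alpha h},\qquad s=c_0w^h/3,\qquad \varrho=c_1w^{\sigma h-1},$$

and choose $y$ with $\|y-x_{v_h}\|=2s$. Define

$$f_{\alpha,h}(x)=-\big(\|x-z\|-\varrho\big)_+^{\beta}-u\Big(1-\frac{\|x-x_{v_h}\|}{s}\Big)_++u\Big(1-\frac{\|x-y\|^\alpha}{s^\alpha}\Big)_+ . \tag{8}$$

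The first term is a hill with a flat top. The second lowers the value of $v_h$, which we call the *trap*. The third places the maximum inside its cell.

**Lemma 2** *The function $f_{\alpha,h}$ belongs to $\mathcal F_{\alpha,\sigma}(\Lambda_\alpha)$, where*

$$\Lambda_\alpha=\max\{1+2(3/c_0)^\alpha,\ (4c_1/w)^{\alpha/\sigma}\}.$$

*The trap has value $-w^{\alpha h}$. Until it is expanded, the incumbent is $0$ and the regret is $w^{\alpha h}$.*

*Proof* The last two terms of (8) vanish outside two disjoint open balls inside $\mathcal X_{v_h}$. The first term vanishes on the cell of the trap's parent, since $c_1w^{h-1}\le\varrho$. Thus $x^*=y$, $f^*=u$ and $f(x_{v_h})=-u$. Assumption 2 gives $f(z)=0$, and Remark 1 gives the last assertion.

Let $t=\|x-y\|\le1$. If $t\le s$, then $f^*-f(x)=(3/c_0)^\alpha t^\alpha$, and (3) holds. If $t>s$, put $D=(\|x-z\|-\varrho)_+$. Then

$$D\le t\le D+2\varrho,\qquad u+D^\beta\le f^*-f(x)\le2u+D^\beta .$$

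The upper bound in (3) follows from $u\le(3/c_0)^\alpha t^\alpha$ and $D^\beta\le t^\alpha$. The lower bound follows from $t^\beta\le(2D)^\beta+(4\varrho)^\beta\le(4c_1/w)^\beta(D^\beta+u)$. □

For a criterion $b$, write $b[\alpha,h]=b(h,-w^{\alpha h};0)$ for the score it gives to the trap of $f_{\alpha,h}$. A criterion implicitly ranks the traps of different functions against each other. The next lemma gives the cost of being ranked lower.

**Lemma 3** *Suppose that $b[\gamma,h']\ge b[\alpha,h]$. If, after $n$ steps of any run on $f_{\alpha,h}$, the trap is a leaf that maximizes $b$, then*

$$\log_K n\ \ge\ \max\Big\{h'-\sigma h,\ h'\Big(1-\frac{\sigma\gamma}{\alpha}\Big)\Big\}-k_0-3. \tag{9}$$

*Proof* Put $\mu=\min\{\sigma h,\gamma h'/\beta\}$, so that the maximum in (9) equals $h'-\mu$. Let $P$ be the ancestor of $v_h$ at depth $k=\min\{h-1,\lceil\mu\rceil+k_0\}$. Its cell contains $z$.

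The first term of (8) exceeds $-w^{\gamma h'}$ on $\mathcal X_P$. Indeed, if $k=h-1$ or $\mu=\sigma h$, then $\operatorname{diam}\mathcal X_P\le\varrho$ and the term vanishes. Otherwise, $(\operatorname{diam}\mathcal X_P)^\beta<w^{\mu\beta}=w^{\gamma h'}$.

Let $P'$ be a child of $P$ whose subtree does not contain $v_h$. Every leaf in that subtree has value above $-w^{\gamma h'}$. If one of them had depth below $h'$, then by (6) its score would exceed $b[\gamma,h']$, and hence that of the trap. So all these leaves have depth at least $h'$, and there are at least $K^{h'-k-1}$ of them. Therefore $Kn\ge K^{h'-k-1}$, and $k\le\mu+k_0+1$ gives (9). □

#### 4.1.2 Cyclic use of criteria

For a static criterion $b$, the *$b$-rivals* of a node are all nodes of the infinite hierarchy whose score is at least as large. They include the node itself.

**Lemma 4** *Let $Q$ static criteria be used cyclically, and let $S$ be a finite set of nodes. Suppose that, for each depth $h\le H$, there is a $q$ such that $S$ contains all $b_q$-rivals of the optimal node of depth $h$. Then the optimal leaf has depth greater than $H$ after $Q|S|$ steps.*

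*Proof* Consider a cycle that starts with the optimal leaf at depth $h\le H$. Either this leaf is expanded before the turn of the corresponding $b_q$, or one of its $b_q$-rivals is expanded on that turn. In both cases, the cycle expands a node of $S$. After $|S|$ such cycles, all of $S$ has been expanded, including the optimal nodes of depth at most $H$. □

### 4.2 Criteria tuned to the budget

**Theorem 1** (Known budget) *Let $\sigma\in(0,1]$, $0<\underline\alpha<\overline\alpha$ and $R=\overline\alpha/\underline\alpha$, and let $\Phi_Q$ be given by (4).*

(a) *For all $n,Q\ge1$ and any $Q$ criteria, there are $\alpha\in[\underline\alpha,\overline\alpha]$ and $f\in\mathcal F_{\alpha,\sigma}(\Lambda_{\overline\alpha})$ such that every run on $f$ governed by these criteria has*
$$r(n)\ge\big(K^{k_0+6}\,n\big)^{-\Phi_Q\alpha/N}.$$

(b) *For all $Q\ge1$ and $n\ge2$, there are $Q$ static criteria whose cyclic use gives, for every $\Lambda$,*
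$$r(n)=O\Big(\big(n/\log^2n\big)^{-\Phi_Q\alpha/N}\Big)$$
*uniformly over $\alpha\in[\underline\alpha,\overline\alpha]$ and $f\in\mathcal F_{\alpha,\sigma}(\Lambda)$.*

*Proof* Define

$$t_0=\frac{\Phi_Q-1}{R},\qquad t_q=\sigma(t_{q-1}+1),\qquad a_q=\underline\alpha\,\frac{t_q}{t_0}.$$

By (4), $t_Q=\sigma^Qt_0+\sigma+\dots+\sigma^Q=\Phi_Q-1$. The differences $t_q-t_{q-1}$ all have the same sign, and $t_Q>t_0$. Hence $\underline\alpha=a_0<a_1<\dots<a_Q=\overline\alpha$. Moreover,

$$\frac{\sigma a_{q-1}}{a_q}=\frac{t_{q-1}}{t_{q-1}+1}. \tag{10}$$

(a) Put $L=\log_Kn+k_0+5$ and $h_q=\lceil(t_q+1)L\rceil$. Consider the $Q+1$ functions $f_{a_q,h_q}$, $0\le q\le Q$. Suppose that each has a governed run which expands its trap within $n$ steps. Then two of the traps, with indices $i<j$, are expanded as maximizers of the same criterion $b$.

If $b[a_j,h_j]\ge b[a_i,h_i]$, apply Lemma 3 to the run on $f_{a_i,h_i}$, using

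$$h_j-\sigma h_i\ge(t_{i+1}+1)L-\sigma(t_i+1)L-1=L-1 .$$

Otherwise, apply it to the run on $f_{a_j,h_j}$, using (10):

$$h_i\Big(1-\frac{\sigma a_i}{a_j}\Big)\ge(t_i+1)L\Big(1-\frac{\sigma a_i}{a_{i+1}}\Big)=L .$$

Both cases give $\log_Kn\ge L-k_0-4=\log_Kn+1$, a contradiction.

So, for some $q$, no governed run on $f_{a_q,h_q}$ expands the trap within $n$ steps. By Lemma 2, the regret is $w^{a_qh_q}$. The claim follows from $h_q\le\Phi_Q(L+1)$.

(b) Now put $L=\log_K(n/\log^2n)$, $H_q=(t_q+1)L$ and $\beta_q=a_q/\sigma$. The recursion and (10) give

$$H_q-\sigma H_{q-1}=L,\qquad \beta_q(H_{q-1}-L)=a_{q-1}H_{q-1}. \tag{11}$$

For $1\le q\le Q$, use a weighted sum with a depth limit:

$$b_q(h,l)=\arctan\big(l+w^{\beta_q(h-L)}\big)-\pi\,\mathbb 1[h>H_q]. \tag{12}$$

Since $\beta_q>a_{q-1}$, there is a constant $D\ge0$ with $\Lambda c_1^{\overline\alpha}w^{(\beta_q-a_{q-1})D}\le1$ for all $q$. Let $S_q$ be the set of nodes whose depth $k$ is at most $H_q$ and whose gap is at most $w^{\beta_q(k-L)}+\delta(H_{q-1}-D)$. Let $S$ be the union of the sets $S_q$ with $q\ge1$ and $a_q\ge\alpha$.

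We check the hypothesis of Lemma 4 for $H=H_Q$. Given $h\le H_Q$, take the least $q\ge1$ with $\alpha\le a_q$ and $h\le H_q$. We claim that

$$\delta(h)\le w^{\beta_q(h-L)}+\delta(H_{q-1}-D). \tag{13}$$

This is clear if $h\ge H_{q-1}-D$. Otherwise $\alpha\ge a_{q-1}$, either because $q=1$ or by the minimality of $q$. Then (11) yields

$$\alpha h-\beta_q(h-L)\ge(\beta_q-a_{q-1})(H_{q-1}-h)\ge(\beta_q-a_{q-1})D,$$

so $\delta(h)\le w^{\beta_q(h-L)}$. This proves (13). By (12) and (13), all $b_q$-rivals of the optimal node of depth $h$ lie in $S_q$.

It remains to bound $|S|$. Each depth $k\le L$ contains at most $K^L$ nodes. For $L<k\le H_q$, Lemma 1 bounds the number of nodes of $S_q$ at depth $k$ by

$$O\big(1+K^{k-(k-L)\beta_q/\beta}+K^{k-\sigma H_{q-1}}\big)=O(K^L),$$

where we used $\beta_q\ge\beta$ and (11). The constants are uniform over $\alpha\in[\underline\alpha,\overline\alpha]$. Thus $Q|S|=O(LK^L)=o(n)$. For large $n$, Lemma 4 gives $r(n)\le\delta(H_Q)=\delta(\Phi_QL)$, as required. □

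The constants in part (a) do not depend on $Q$, so the bound also applies when $Q$ grows with $n$.

**Corollary 1** (Number of criteria) *Suppose that an algorithm governed by $Q$ criteria has $r(n)\le\varepsilon$ on $\mathcal F_{\alpha,1}(\Lambda_2)$ for all $\alpha\in[1,2]$. Then*

$$2Q+1\ \ge\ \frac{N\log(1/\varepsilon)}{2\log(K^{k_0+6}n)} .$$

*Proof* Apply Theorem 1(a) with $\sigma=1$ and $R=2$, for which $\Phi_Q=2Q+1$. □

### 4.3 Criteria independent of the budget

The root $\xi$ in (5) exists and is unique, because $\xi^{Q-1}(\xi-\sigma)$ increases from $1-\sigma$ to infinity on $[1,\infty)$.

**Theorem 2** (Unknown budget) *Let $\sigma\in(0,1]$ and $Q\ge1$.*

(a) *Let $A\subseteq(0,\infty)$ satisfy $\sup A/\inf A=\infty$, and let $\Phi>\Psi_Q$. No algorithm governed by $Q$ criteria that are independent of $n$ has worst-case regret $O(n^{-\Phi\alpha/N})$ on $\mathcal F_{\alpha,\sigma}(\Lambda_\alpha)$ for every $\alpha\in A$.*

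(b) *There are $Q$ static criteria, depending only on $Q$ and $\sigma$, whose cyclic use has worst-case regret $O(n^{-\Psi_Q\alpha/N})$ on $\mathcal F_{\alpha,\sigma}(\Lambda)$ for every $\alpha>0$ and every $\Lambda$.*

*Proof* (a) Suppose that such an algorithm exists. Choose $\theta$ with

$$1/\Phi<\theta<\xi^{1-Q}=\xi-\sigma .$$

Choose a large integer $s$ and a small $\eta>0$ such that $t=(Q-1)s+1$ satisfies $(1-\eta)\xi^{-t/s}>\theta$. Put $I=Qst+1$, and pick $\alpha_1<\dots<\alpha_I$ in $A$ with $\alpha_i\le\eta\alpha_{i+1}$. Let $h_i=\lceil M\xi^{i/s}\rceil$. For all sufficiently large $M$,

$$(1-\eta)h_i\ge\theta h_j\ \ \text{if }0<j-i\le t,\qquad h_j-\sigma h_i\ge\theta h_i\ \ \text{if }j-i\ge s. \tag{14}$$

By Lemma 2 and the assumed rate, the algorithm expands the trap of $f_{\alpha_i,h_i}$ within $O(K^{h_i/\Phi})$ steps. For large $M$, this is fewer than $K^{\theta h_i-k_0-3}$ steps for every $i$. Colour $i$ by a criterion that the trap maximizes at that moment.

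Fix a colour $b$, and write $\tau_i=b[\alpha_i,h_i]$. Let $i<j$ both have this colour.

- If $j-i\le t$, then $\tau_i<\tau_j$. Otherwise, Lemma 3 and the first part of (14) would force at least $K^{\theta h_j-k_0-3}$ steps on $f_{\alpha_j,h_j}$.
- If $j-i\ge s$, then $\tau_j<\tau_i$. This follows in the same way from the run on $f_{\alpha_i,h_i}$ and the second part of (14).

Split the colour class into maximal clusters in which consecutive members differ by at most $t$. The numbers $\tau_i$ increase along a cluster. Hence its first and last members differ by less than $s$, and it has at most $s$ members.

Append to each cluster the $t$ integers that follow its last member. The resulting sets are disjoint subsets of $\{1,\dots,I+t\}$. So each colour is used at most $(I+t)s/(s+t)$ times. Since $s+t=Qs+1$, summing over the colours gives

$$I\le\frac{Qs\,(I+t)}{Qs+1}.$$

This says that $I\le Qst$, a contradiction.

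(b) Put $H_j=\xi^j$ for all integers $j$. By (5), $H_j-\sigma H_{j-1}=H_{j-Q}$. Define

$$b_q(h,l)=\arctan l-\pi\,\big|\{j\ge0:\ j\equiv q\ (\mathrm{mod}\ Q),\ H_j<h\}\big| . \tag{15}$$

Each criterion groups the depths into blocks, prefers shallower blocks, and is greedy within a block.

Let $S_0$ consist of the nodes of depth at most 1. It contains all $b_Q$-rivals of the optimal nodes of depths 0 and 1. For $j\ge1$, let $S_j$ consist of all nodes of depth at most $H_{j-Q}$, together with those of depth at most $H_j$ and gap at most $\delta(H_{j-1})$. If $H_{j-1}<h\le H_j$ and $q\equiv j\pmod Q$, then $S_j$ contains all $b_q$-rivals of the optimal node of depth $h$. By Lemma 1,

$$|S_j|=O\big(K^{H_{j-Q}}+H_j+K^{H_j-\sigma H_{j-1}}\big)=O\big(K^{H_{j-Q}}\big).$$

These bounds grow faster than geometrically, so the same estimate holds for $|S_0\cup\dots\cup S_j|$. By Lemma 4, there is a constant $C$ such that the regret is at most $\delta(H_j)$ after $n_j=CK^{H_{j-Q}}$ steps. For $n_j\le n<n_{j+1}$, the identity $H_j=\Psi_QH_{j+1-Q}$ gives

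$$r(n)\le\Lambda c_1^\alpha\,(n_{j+1}/C)^{-\Psi_Q\alpha/N}=O\big(n^{-\Psi_Q\alpha/N}\big).\qquad\square$$

### 4.4 A single static criterion

Since $\Psi_1=1$, one budget-independent criterion gives no uniform speed-up over the grid. For static criteria, this can be sharpened in two ways. The exact logarithmic gain can be found, and no specially constructed objective is needed in the conclusion.

Call a criterion *convergent* if, on every $C^\infty$ function, it governs some run with $r(n)\to0$.

**Lemma 5** *Let $b$ be static and convergent, and let $\phi(h)>0$ be summable. For almost every $y\in\mathbb R$, there are infinitely many $h$ such that*

$$b(k,l)>b(h+2,l')\quad\text{whenever } k<h,\ \ l\ge y-\phi(h),\ \ l'\le y. \tag{16}$$

*Proof* Fix integers $M,h_0\ge1$, and put $\tau=b(h_0,-M)$. We first show that $b(H,M+1)\le\tau$ for some $H$.

Suppose not, and take a node $v$ of depth $h_0$. Choose a smooth $f$ that equals $M+1$ outside the interior of $\mathcal X_v$, with $f(x_v)=-M$ and $f^*>M+1$. Whenever $v$ is a leaf, every other leaf has a higher score. So $v$ is never expanded, which contradicts convergence by Remark 1.

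By (6), it follows that $b(h,l)<\tau$ for all $h>H$ and $l\le M$. Define

$$y_h=\inf\{l\in[-M,M]:\ b(h,l)\ge\tau\},$$

with $y_h=M$ if the set is empty. Then $y_{h_0}=-M$, and $y_h=M$ for large $h$. Every $y\in(-M,M)$ thus satisfies $y_h\le y<y_{h+1}$ for some $h\ge h_0$.

If also $y>y_h+\phi(h)$, there are $l_0<y-\phi(h)$ and $l_1>y$ with $b(h,l_0)\ge\tau>b(h+1,l_1)$. Two applications of (6) then give (16).

Hence the points of $(-M,M)$ at which (16) fails for all $h\ge h_0$ are covered by the intervals $[y_h,y_h+\phi(h)]$, $h\ge h_0$. These exceptional sets increase with $h_0$, while the bounds $\sum_{h\ge h_0}\phi(h)$ on their outer measures tend to zero. So all of them are null. □

**Theorem 3** (Integral test) *Let $\psi:[0,\infty)\to(0,1]$ be nonincreasing, with $\psi(t)/\psi(2t)$ bounded.*

(a) *Suppose that $\sum_h\psi(h)<\infty$, and let $b$ be static and convergent. For almost every $y\in\mathbb R$, the following holds for almost every $x\in\mathcal X$. If $f$ belongs to some $\mathcal F_{\alpha,1}(\Lambda)$ and has $f^*=y$ and $x^*=x$, then every run on $f$ governed by $b$ satisfies*
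$$\limsup_{n\to\infty}\frac{r(n)}{n^{-\alpha/N}\,\psi(\log_Kn)}=\infty .$$

(b) *Suppose that $\sum_h\psi(h)=\infty$, and put $G(h)=\sum_{j=1}^h\psi(j)$. Runs governed by $l-G(h)$ have $r(n)\to0$ on every continuous function, and $r(n)=O(n^{-\alpha/N}\psi(\log_Kn))$ on every class $\mathcal F_{\alpha,1}(\Lambda)$.*

*Proof* The hypothesis on $\psi$ implies that it decays at most polynomially.

(a) Choose a summable $\phi>0$ with $\phi(h)/\psi(h)\to\infty$. Fix $y$ as in Lemma 5, and let $\mathcal H$ be the infinite set of depths satisfying (16).

The points within distance $\eta w^h$ of a base point of depth at most $h+2$ have total volume at most $2K^2(2\eta)^N$. By Fatou's lemma, the same bound holds for the points that have this property for all large $h\in\mathcal H$. So, for almost every $x$, there is an $\eta\in(0,1)$ such that, for infinitely many $h\in\mathcal H$, all these base points are farther than $\eta w^h$ from $x$.

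Take such an $h$, sufficiently large. Let $k$ be the least integer with $\Lambda((c_1+1)w^k)^\alpha\le\phi(h)$. Then $1\le k=O(\log h)$. Put $n=K^{h-k-1}$.

Suppose that the run expands a node of depth $h+2$ whose cell meets $B(x,w^h)$. On the cell of its ancestor at depth $k$, we have $f\ge y-\phi(h)$. By (16), all leaves below this ancestor have depth at least $h$ at that moment. So its $n$ descendants at depth $h-1$ have already been expanded.

Thus no such node is expanded in the first $n$ steps. Every point evaluated by then lies outside $B(x,w^h)$ or is a base point of depth at most $h+2$. Hence

$$r(n)\ge\Lambda^{-1}(\eta w^h)^\alpha=\Lambda^{-1}\eta^\alpha w^{\alpha(k+1)}\,n^{-\alpha/N}\ge c\,\phi(h)\,n^{-\alpha/N},$$

where $c>0$ is independent of $h$, by the minimality of $k$. Finally, $\log_Kn\ge h/2$, so $\psi(\log_Kn)=O(\psi(h))=o(\phi(h))$.

(b) A continuous $f$ is bounded, and $G(h)\to\infty$. So every node has finitely many rivals and is eventually expanded, which proves convergence.

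Let $f\in\mathcal F_{\alpha,1}(\Lambda)$. We have $\delta(j)\le\psi(j+1)$ for large $j$. Hence, for large $h$, $\delta(j)+G(j)\le G(h+1)$ for all $j\le h$. A rival of an optimal node of depth at most $h$ therefore has depth $k\le h+1$ and gap at most

$$G(h+1)-G(k)\le(h+1-k)\psi(k).$$

The depths $k<h/2$ contain $O(K^{h/2})$ nodes. At the other depths, $\psi(k)=O(\psi(h))$. Summing the bound of Lemma 1 shows that there are at most $n_h=CK^h\psi(h)^{N/\alpha}$ such rivals, for a constant $C$.

Given a large $n$, take the largest $h$ with $n_h\le n$. Lemma 4 gives $r(n)\le\delta(h)$. The inequality $n<n_{h+1}$ gives both $\delta(h)=O(n^{-\alpha/N}\psi(h+1))$ and $h+1\ge\frac12\log_Kn$. The claim follows. □

### 4.5 Criteria chosen from the data

An algorithm could try to escape the preceding bounds by estimating the smoothness and redesigning its criterion. We now bound the benefit of each redesign, on a wider class of objectives.

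**Definition 4** A *$Q$-phase algorithm* is a deterministic algorithm that divides its $n$ steps into $Q$ consecutive, possibly empty, phases. Each phase is governed by one criterion, chosen at its start. The criteria, the tie-breaking and the ends of the phases may depend arbitrarily on $n$ and on the values observed so far.

**Definition 5** A continuous $f$ with maximizer $x^*$ is *$\kappa$-regular* if $f(x')\ge f(x)$ implies $\|x'-x^*\|\le\kappa\|x-x^*\|$.

Every function in $\mathcal F_{\alpha,1}(\Lambda)$ is $\Lambda^{2/\alpha}$-regular. Regularity is preserved by continuous strictly increasing transformations of the values, so we measure the error by distance.

**Theorem 4** (Adaptive criteria)

(a) *There are $\kappa$ and $C$, depending only on the hierarchy, with the following property. For all $n,Q\ge1$, every $Q$-phase algorithm has $\|x(n)-x^*\|\ge(Cn)^{-2Q/N}$ on some $\kappa$-regular function.*

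(b) *For every $Q$, there is a $Q$-phase algorithm such that, for every $\kappa$, $\|x(n)-x^*\|\le n^{-2Q/N+o(1)}$ uniformly over $\kappa$-regular functions.*

*Proof* (a) Put $L=\lceil\log_Kn\rceil+k_0+3$. We construct nested nodes $P_0,v_1,P_1,\dots,v_Q,P_Q$, where $P_0$ is the root. Let $p_j$ and $z_j$ be the depth and base point of $P_j$. Let $U_j$ be the open ball about $z_j$ of radius $s_j=c_0w^{p_j}/2$. Set $f=-1$ outside $U_0$ and $f(z_0)=0$.

Step $j$ of the construction defines $f$ on $U_{j-1}\setminus U_j$. It ensures that no point of $U_j$ is evaluated in the first $j$ phases, however $f$ is continued. The earlier steps therefore determine the criterion $b$ of phase $j$.

Write $p=p_{j-1}$ and $m=j-1$, and set

$$(h,u)=\begin{cases}(p+L,\ \tfrac12)&\text{if } b(p+2L,m-\tfrac14;m)\ge b(p+L,m-\tfrac12;m),\\[2pt] (p+2L,\ \tfrac14)&\text{otherwise.}\end{cases}$$

Let $v_j$ be a descendant of $P_{j-1}$ of depth $h$ whose parent's cell contains $z_{j-1}$, with $x_{v_j}\ne z_{j-1}$. Let $P_j$ be a child of $v_j$ with $z_j\ne x_{v_j}$. By Assumption 2, $z_{j-1}$ is not interior to $\mathcal X_{v_j}$, and $x_{v_j}\notin\overline{U_j}$.

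Put $\varrho_j=c_1w^{h-1}\le s_{j-1}/8$. Let $\chi$ be the piecewise linear function through the points

$$(0,m),\quad(\varrho_j,m),\quad(2\varrho_j,m-u),\quad(s_{j-1}/2,\ m-u-\tfrac18),\quad(s_{j-1},m-1).$$

On $U_{j-1}\setminus U_j$, let $f(x)$ be $\chi(\|x-z_{j-1}\|)$ minus a tent of height $u$ centred at $x_{v_j}$. The tent is narrow enough to be supported in the interior of $\mathcal X_{v_j}$, away from $\overline{U_j}$.

Whenever $v_j$ is a leaf, its value is $m-u$ and the incumbent is $m$. Suppose that it maximizes $b$.

- If $u=\frac12$, the leaves in the subtree of a sibling of $v_j$ have value $m$. By (6), they have depth at least $p+2L$, so there are at least $K^L$ of them.
- If $u=\frac14$, take the ancestor of $v_j$ at depth $p+k_0$, and a child of it whose subtree avoids $v_j$. The leaves in that subtree have value above $m-\frac12$. By (6), they have depth at least $p+L$, so there are at least $K^{L-k_0-1}$ of them.

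Both numbers exceed $Kn$, so $v_j$ is not expanded in phase $j$. It is not in the tree during earlier phases, since $x_{v_j}\in U_{j-1}$. Remark 1 completes step $j$.

Finally, put $f(x)=Q-\|x-z_Q\|/s_Q$ on $U_Q$. Then $f$ is continuous, $x^*=z_Q$, and $\|x(n)-x^*\|\ge s_Q$. Since $p_Q\le Q(2L+1)$, this is the required bound.

To check regularity, define

$$t(x)=\begin{cases}s_0&\text{outside }U_0,\\ \max\{\|x-z_{j-1}\|,\,2\varrho_j\}&\text{on }U_{j-1}\setminus U_j,\\ \|x-x^*\|&\text{on }U_Q.\end{cases}$$

On $U_{j-1}\setminus U_j$, we have $t\in[2\varrho_j,s_{j-1})$ and $f\in(j-2,j-1]$. Moreover, $f\ge\chi(t)$ there, with equality when $t>2\varrho_j$. Hence $t(x)<t(x')$ implies $f(x)>f(x')$.

It remains to compare $t(x)$ with $\|x-x^*\|$. We have $\|x^*-z_{j-1}\|\le\varrho_j$. So, on $U_{j-1}\setminus U_j$, the two differ by a factor of at most 2 where $t(x)>2\varrho_j$. On the rest of that set, $\frac78s_j\le\|x-x^*\|\le3\varrho_j$, and $s_j/\varrho_j=c_0w^2/(2c_1)$. Outside $U_0$, we have $\frac78s_0\le\|x-x^*\|\le1$. Thus $f$ is $\kappa$-regular for a $\kappa$ depending only on the hierarchy.

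(b) Let $n$ be large. Put $\ell=\lceil\sqrt{\log_Kn}\,\rceil$ and $L=\lfloor\log_Kn\rfloor-2\ell$, and give each phase at least $\lfloor n/Q\rfloor$ steps.

In phase $j$, put $p=2(j-1)L$, and let $\hat x$ be the best point at its start. Let $\tau=-\infty$ if $j=1$. Otherwise, let $\tau$ be the best value observed at distance at least $w^{p-\ell}$ from $\hat x$. Use the criterion

$$b(h,l)=\arctan l-\pi\,\mathbb 1[h>p+L\text{ or }l\le\tau]-\pi\,\mathbb 1[h>p+2L].$$

Assume inductively that the optimal leaf has depth at least $p$ at the start of the phase. Then $\|\hat x-x^*\|\le\kappa c_1w^p$. We need two properties of $\tau$, both trivial for $j=1$.

First, the set $\{f>\tau\}$ lies within $O(w^{p-\ell})$ of $x^*$. Indeed, the optimal node of depth $p-\ell-k_0-1$ has two evaluated children whose base points are at least $2w^{p-\ell}$ apart. One of these points, $x'$, is at distance at least $w^{p-\ell}$ from $\hat x$. So $\tau$ is well defined and $\tau\ge f(x')$. Since $\|x'-x^*\|=O(w^{p-\ell})$, regularity gives the claim.

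Second, all optimal nodes of depth at least $p$ have value above $\tau$. This follows from regularity, because for large $n$ the point defining $\tau$ is farther than $\kappa c_1w^p$ from $x^*$.

While the optimal leaf has depth at most $p+2L$, every expanded node is therefore of one of two kinds:

- it has depth at most $p+L$, and its base point is within $O(w^{p-\ell})$ of $x^*$;
- it has depth at most $p+2L$ and is at least as good as an optimal node of depth above $p+L$, so its base point is within $\kappa c_1w^{p+L}$ of $x^*$.

By Lemma 1, there are $O(K^{L+\ell})=o(n)$ such nodes. So the optimal leaf passes depth $p+2L$ during the phase. After $Q$ phases, $\|x(n)-x^*\|\le\kappa c_1w^{2QL}=n^{-2Q/N+o(1)}$. □

## 5 Discussion

Table 1 lists the optimal speed-ups for $\sigma=1$, where DOO with known smoothness converges exponentially.

**Table 1** Optimal speed-ups of monotone criteria under Assumptions 1 and 2. The last row refers to the distance to $x^*$ on regular functions

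| Criteria | Objectives | $Q=1$ | $Q=2$ | General $Q$ |
|---|---|---|---|---|
| Tuned to the budget | $\alpha\in[1,2]$ | 3 | 5 | $2Q+1$ |
| Tuned to the budget | limit $R\to\infty$ | 2 | 3 | $Q+1$ |
| Independent of the budget | all $\alpha>0$ | 1 | $(1+\sqrt5)/2$ | $\sim Q/\log Q$ |
| One per phase, chosen from the data | $\kappa$-regular | 2 | 4 | $2Q$ |

Three observations follow.

1. For $\sigma<1$, the speed-up of DOO in [1] is the sum of the series $1+\sigma+\sigma^2+\cdots$. As the range of $\alpha$ widens, $Q$ budget-dependent criteria recover exactly its first $Q+1$ terms.
2. With $h_{\max}=\lfloor\sqrt n\rfloor$, SOO has regret $\exp(-\Omega(\sqrt n))$ on the classes of Corollary 1 [1, Theorem 6; 13]. By that corollary, this accuracy requires $\Omega(\sqrt n/\log n)$ criteria. The number of rankings (7) that SOO maintains is thus optimal for its accuracy, up to a logarithmic factor.
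3. For $\sigma=1$, equation (5) reads $(1+1/\Psi_Q)^{Q-1}=\Psi_Q$, so $\Psi_Q\sim Q/\log Q$. Over a wide range of $\alpha$, not knowing the budget costs a factor of about $\log Q$ in the exponent.

The lower bounds concern selection rules and do not apply to all black-box algorithms. They do not cover data-dependent partitions, or rules such as that of SequOOL, which may pass over a shallower and better leaf. In Theorems 1, 2 and 4, the hard function depends on the budget. In Theorem 3, it does not.

### 5.1 A worked example

Take $\sigma=1$ and $\alpha\in[1,2]$, so that the maximum may be conical, quadratic or anything in between. Then $t_q=Q+q$, and the hard exponents $a_q=1+q/Q$ are equally spaced. The $q$th criterion (12) ranks the leaves of depth at most $(Q+q+1)L$ by

$$l+w^{(1+q/Q)(h-L)}.$$

Up to logarithmic factors, one such criterion gives regret $n^{-3/N}$ at conical maxima and $n^{-6/N}$ at quadratic ones. By the proof of Theorem 1(a), no single criterion improves both exponents.

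Next, consider $f(x)=y-\|x-x^*\|^\alpha$, the test function of [1, Sect. 5.1] written for maximization and shifted by $y$. Apply Theorem 3 with $\psi(t)=(1+t)^{-p}$. The criterion $l-\sum_{j=1}^h(1+j)^{-1}$ has regret $O(n^{-\alpha/N}/\log n)$. For any $p>1$, every static convergent criterion fails to achieve $O(n^{-\alpha/N}/\log^pn)$, for almost every $y$ and almost every $x^*$.

## 6 Conclusions

We have determined how far the rates of the MSO framework can be approached, on a fixed hierarchy, with finitely many monotone selection criteria when the smoothness is unknown. No finite number of preassigned criteria recovers the worst-case rate of DOO over an interval of Hölder exponents. Formulas (4) and (5) give the exact value of each additional criterion in their respective settings, and simple criteria used in turn attain them. The exact speed-up of budget-independent criteria when $\alpha$ ranges over a compact interval remains open.

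## References

1. Al-Dujaili, A., Suresh, S., Sundararajan, N.: MSO: a framework for bound-constrained black-box global optimization algorithms. J. Glob. Optim. **66**, 811–845 (2016)
2. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
3. Bartlett, P.L., Gabillon, V., Valko, M.: A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In: Algorithmic Learning Theory (2019)
4. Bernstein, D.S., Perkins, T.J., Zilberstein, S., Finkelstein, L.: Scheduling contract algorithms on multiple processors. In: Proceedings of AAAI (2002)
5. Calvin, J.M., Žilinskas, A.: One-dimensional P-algorithm with convergence rate $O(n^{-3+\delta})$ for smooth functions. J. Optim. Theory Appl. **106**, 297–307 (2000)
6. Feng, Y., Huang, Z., Wang, T.: Lipschitz bandits with batched feedback. In: Advances in Neural Information Processing Systems (2022)
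7. Fiegel, C., Gabillon, V., Valko, M.: Adaptive multi-fidelity optimization with fast learning rates. In: Proceedings of AISTATS (2020). arXiv:2604.16239
8. Hadiji, H.: Polynomial cost of adaptation for X-armed bandits. arXiv:1905.10221 (2019)
9. Jones, D.R., Perttunen, C.D., Stuckman, B.E.: Lipschitzian optimization without the Lipschitz constant. J. Optim. Theory Appl. **79**, 157–181 (1993)
10. Kushner, H.J.: A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. J. Basic Eng. **86**, 97–106 (1964)
11. Liu, Y., Shu, Y., Wang, T.: Batched stochastic bandit for nondegenerate functions. arXiv:2405.05733 (2024)
12. Mockus, J., Paulavičius, R., Rusakevičius, D., Šešok, D., Žilinskas, J.: Application of reduced-set Pareto-Lipschitzian optimization to truss optimization. J. Glob. Optim. **67**, 425–450 (2017)
13. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems, vol. 24, pp. 783–791 (2011)
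14. Perchet, V., Rigollet, P., Chassang, S., Snowberg, E.: Batched bandit problems. Ann. Stat. **44**, 660–681 (2016)
15. Pintér, J.: Convergence qualification of adaptive partition algorithms in global optimization. Math. Program. **56**, 343–360 (1992)
16. Röger, G., Helmert, M.: The more, the merrier: combining heuristic estimators for satisficing planning. In: Proceedings of ICAPS (2010)
17. Sergeyev, Y.D.: On convergence of "divide the best" global optimization algorithms. Optimization **44**, 303–325 (1998)
18. Sukharev, A.G.: Optimal strategies of the search for an extremum. USSR Comput. Math. Math. Phys. **11**(4), 119–137 (1971)
19. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
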